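# Gradient-based Competitive Learning: The Critical Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual competitive layer of Cirrincione, Barbiero, Ciravegna and Randazzo is trained on the transposed data matrix, so its training examples are the features. This paper shows that training it on mini-batches of these examples removes the spurious minima of high-dimensional clustering, and locates the batch size at which they disappear. For $n$ samples from two balanced Gaussian clusters at distance $2\Delta$ in high dimension $d$, the critical batch size is $3n^2\Delta^2/d$. Just above it, the expected quantization error has $2^{n-o(n)}$ local minima of low loss, all classifying at chance level. Just below it, every local minimum of low loss classifies every sample correctly. When the batches are random combinations of the features, this holds down to the information-theoretic threshold for exact recovery, constant included. Stochastic gradient descent from random weights then attains that threshold in polynomial time. Corresponding results hold for a single pass over the raw features, and recursive splitting handles any fixed number of clusters.

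## 1 Clustering as learning from features

Prototype-based clustering summarizes $n$ samples in $\mathbb R^d$ by a few points with small quantization error. Lloyd's algorithm [1] looks for these points by alternating minimization, and competitive learning [2] by gradient steps. When $d$ is much larger than $n$, the loss itself becomes an obstacle. Each sample contributes to the centroid of its own cell, and this self-attraction can outweigh the cluster structure. Silva-Sánchez and Lederman [3] and Lederman et al. [4] proved that nearly every partition can then be a fixed point of Lloyd's algorithm, even on easy instances.

The statistical limit is known. Take two Gaussian clusters with identity covariance and centres $\pm\mu$, where $|\mu|=\Delta$ and $d\gg n\log n$. Ndaoud [5, Theorem 8] proved that exact recovery is possible if

$$\Delta^4\ge(2+\epsilon)\,\frac{d\log n}{n},\tag{1}$$

and impossible in the minimax sense if $\Delta^4\le(2-\epsilon)d\log n/n$. His algorithm deletes the diagonal of the Gram matrix and starts from an eigenvector. Chen and Yang [6] reach the threshold by semidefinite programming. For local search on the quantization error, [4] shows that Hartigan's method has no incorrect fixed point, under the much stronger condition $\Delta^4\gtrsim nd$.

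Cirrincione et al. [7] proposed the dual competitive layer (DCL) as a remedy for high dimension. Its weights are indexed by samples, it receives features as inputs, and it outputs the coordinates of the prototypes. Their analysis describes the gradient flow while the Voronoi sets are fixed. A later study [8] treats soft assignments, includes a variant that reads the features sequentially, and proves convergence of a reduced flow to its stationary set. Neither determines whether the clusters are found. With the full batch, the DCL still minimizes the usual quantization error on the span of the data, and so it inherits the bad minima.

Other remedies smooth the loss by deterministic annealing [9] or relax it to principal component analysis (PCA) [10]. A single random projection approximately preserves the loss [11]. Closest in spirit to the present work, Cardoso and Wichert [12] run $k$-means on random projections of increasing dimension and compare this heuristic to annealing. The usual mini-batch $k$-means [13] draws batches of samples, which leaves the expected loss unchanged.

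The natural mini-batch of a DCL is a batch of features, and this does change the expected loss, because the winners are chosen inside the batch. The following results are proved here. The last three concern the regime $n\Delta^2\ll d\ll n^2\Delta^2$.

- **Any data set.** For two competing units and Gaussian batches, the expected loss has a closed form. With batches of size two, its nondegenerate local minima follow a weighted principal axis (Theorems 2.1 and 2.2).
- **A sharp transition.** Consider two balanced Gaussian clusters satisfying (1), and a sublevel set of the loss that contains the global minima and the training trajectory. For batch size $b\sim\gamma n^2\Delta^2/d$, this set contains no incorrect local minimum if $\gamma<3$, and $2^{n-o(n)}$ of them if $\gamma>3$ (Theorems 3.6 and 3.8).
- **Optimal recovery.** Below the critical size, stochastic gradient descent with hard assignments and random initial weights achieves exact recovery under (1) (Theorem 3.10). At the threshold, this covers $n\log n\ll d\ll n^3\log n$.
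- **More clusters.** Recursive splitting recovers any fixed number of clusters when $\Delta^4\gg d\log n/n$ (Theorems 3.7 and 3.10).

Two known techniques are adapted in the proofs: leave-one-out analysis, as in [14], and escape from strict saddles by gradient noise, as in [15].

## 2 Mini-batch competitive learning

### 2.1 The dual layer and its batches

Let $X\in\mathbb R^{d\times n}$ have the samples $x_i$ as columns. A DCL with two units has weights $\Omega=(\Omega_1,\Omega_2)\in\mathbb R^n\times\mathbb R^n$ and prototypes $X\Omega_1,X\Omega_2$. A batch is a matrix $F\in\mathbb R^{b\times n}$ whose rows are inputs of the layer. Its quantization error is

$$\mathcal Q(\Omega;F)=\frac1{nb}\sum_{i=1}^n\min_{j=1,2}|F(\mathbf e_i-\Omega_j)|^2 ,$$

where $\mathbf e_i$ is the $i$-th basis vector. For $F=X$ this is, up to scale, the loss of [7] without the edge penalty.

Here the rows of $F$ are independent with law $\mathcal N(0,K)$, and $\mathcal L(\Omega)=\mathbb E\,\mathcal Q(\Omega;F)$. This covers two training modes.

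- *Streamed batches.* The features are independent $\mathcal N(0,K)$ vectors, and each step reads the next $b$ rows of $X$. This mode relies on the dual architecture. A vanilla layer has separate weights for each feature, so one pass would update each of them only once.
- *Mixed batches.* The matrix $X$ is fixed and arbitrary. Each row of $F$ is a fresh combination of the rows of $X$ with independent $\mathcal N(0,1/d)$ coefficients. Then $K=X^TX/d$.

Put $a_i=K^{1/2}\mathbf e_i$ and $y_j=K^{1/2}\Omega_j$. Write $y_1=m+ru$ and $y_2=m-ru$, with $|u|=1$ and $r\ge0$. The symbol $\operatorname{av}$ denotes the average over $i=1,\dots,n$. Define

$$\bar a=\operatorname{av}a_i,\quad c_i=a_i-\bar a,\quad V=\operatorname{av}|c_i|^2,\quad \delta=m-\bar a,$$
$$p_i=c_i-\delta,\quad \ell_i=|p_i|,\quad \rho_i=\langle p_i,u\rangle/\ell_i .$$

The *score* of sample $i$ is $|a_i-y_2|^2-|a_i-y_1|^2=4r\ell_i\rho_i$, and its sign defines the Voronoi sets. For mixed batches the score equals $(|x_i-X\Omega_2|^2-|x_i-X\Omega_1|^2)/d$.

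### 2.2 The expected quantization error

**Theorem 2.1 (Batch size as smoothing).** *Let $T$ have density proportional to $(1-t^2)^{b/2-1}$ on $[-1,1]$, and let $\psi(\rho)=\mathbb E|\rho+T|$. For every $K$,*

$$\mathcal L=V+|\delta|^2+r^2-2rR,\qquad R=\operatorname{av}\ell_i\psi(\rho_i).\tag{2}$$

*Proof.* Write $F=\Gamma K^{1/2}$ with $\Gamma$ standard Gaussian. Then

$$\min_\pm|\Gamma(p_i\pm ru)|^2=|\Gamma p_i|^2+r^2|\Gamma u|^2-2r|\langle\Gamma p_i,\Gamma u\rangle| .$$

The two vectors $p_i/\ell_i\pm u$ are orthogonal. By polarization,

$$\langle\Gamma p_i,\Gamma u\rangle=\ell_i\,\frac{Q_1+Q_2}{2}\Big(\rho_i+\frac{Q_1-Q_2}{Q_1+Q_2}\Big),$$

where $Q_1,Q_2$ are independent chi-squared variables with $b$ degrees of freedom. The last ratio has the law of $T$ and is independent of $Q_1+Q_2$. Taking expectations gives (2). ∎

On $[-1,1]$ one has

$$\psi''(\rho)=\kappa(1-\rho^2)^{b/2-1},\qquad \psi(\rho)-\rho\psi'(\rho)=\frac\kappa b(1-\rho^2)^{b/2},$$

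where $\kappa\sim\sqrt{2b/\pi}$ as $b\to\infty$. Also $\mathbb ET^2=1/(b+1)$. Set $\phi=\psi'/\kappa$ and $\nu(\rho)=1-\phi(\rho)/\rho$. For $|\rho|\le1$,

$$\nu(\rho)=\int_0^1g(\rho^2t^2)\,dt,\qquad g(s)=1-(1-s)^{b/2-1}.$$

If $b=2$ or $b\ge4$, then $g$ is nondecreasing and concave, with $g(0)=0$. Hence $\nu$ is a nondecreasing concave function of $\rho^2$, and

$$0\le\nu\le1,\qquad \nu(\rho)\le\frac{b-2}{6}\rho^2,\qquad 1-\phi'(\rho)\le3\nu(\rho).\tag{3}$$

The last bound follows from $g(\rho^2t^2)\ge t^2g(\rho^2)$. With $\nu_i=\nu(\rho_i)$, define

$$M=\sum_i\frac{p_ip_i^T}{\ell_i},\quad N=\sum_i\nu_i\frac{p_ip_i^T}{\ell_i},\quad S=u^TMu,\quad B=u^TNu,\quad\lambda=S-B .$$

**Theorem 2.2 (Local minima and PCA).** *Let $b=2$ or $b\ge4$, and let $K$ be arbitrary. Consider a local minimum of $\mathcal L$ with $r>0$ and all $\ell_i>0$. For a unit vector $v$ in the range of $K$, put $\Lambda=v^TMv$, $A=v^TNv$ and $\chi=\langle u,v\rangle^2$. Then*

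$$(1+4\chi)(\Lambda-S)+(1+2\chi)B\le3A+4|Mv-\Lambda v|.\tag{4}$$

*In particular, if $v$ is a top eigenvector of $M$,*

$$\lambda_{\max}(M)\le\Big(1+\frac{b-2}{2}\max_i\frac{\langle p_i,v\rangle^2}{\ell_i^2}\Big)\,u^TMu .$$

*For $b=2$, the direction $u$ is therefore a top eigenvector of $M$.*

*Proof.* Fix $m,r$ and rotate $u$ towards a unit vector $h\perp u$. By (2), the first two derivatives of $\mathcal L$ are

$$-\frac{2r\kappa}{n}\sum_i\phi(\rho_i)\langle p_i,h\rangle,\qquad -\frac{2r\kappa}{n}\Big(\sum_i\phi'(\rho_i)\frac{\langle p_i,h\rangle^2}{\ell_i}-\lambda\Big).\tag{5}$$

At a local minimum, (3) and (5) give

$$(M-N)u=\sum_i\phi(\rho_i)p_i=\lambda u,\qquad h^T(M-3N)h\le\lambda|h|^2\quad\text{for all }h\perp u.\tag{6}$$

Choose $h=v-\langle u,v\rangle u$. Then $|h|^2=1-\chi$ and

$$h^T(M-N)h=\Lambda-A-\chi\lambda,\qquad h^TMh\le(1-2\chi)\Lambda+\chi S+2|Mv-\Lambda v| .$$

Substituting in (6), with $M-3N=3(M-N)-2M$ and $\lambda=S-B$, gives (4). For a top eigenvector, (4) implies $\Lambda-S\le3A$, and (3) gives $A\le\frac{b-2}6S\max_i\langle p_i,v\rangle^2/\ell_i^2$. ∎

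### 2.3 Clustering a Gaussian mixture

Let $x_i=\mu_{k(i)}+\xi_i$, where the $\xi_i$ are independent $\mathcal N(0,I_d)$ vectors. The labels $k(i)\in\{1,\dots,J\}$ are deterministic, $J\ge2$ is fixed, and every cluster has size of order $n$. Two clusters are *balanced* if both sizes are $n/2+o(n)$.

For mixed batches, the centres are deterministic, and $H_{kl}=\langle\mu_k,\mu_l\rangle/d$. For streamed batches, the $d$ rows of $(\mu_1,\dots,\mu_J)$ are independent $\mathcal N(0,H)$ vectors, independent of the noise. The second model includes that of [3, 4]. In both cases define $\Delta$ by

$$4\Delta^2/d=\min_{k\ne l}(H_{kk}+H_{ll}-2H_{kl}),$$

and assume $\max_kH_{kk}=O(\Delta^2/d)$.

Let $\Theta_{ij}=H_{k(i)k(j)}$ and $P=I-\mathbf 1\mathbf 1^T/n$. Let $\theta$ be the top eigenvalue of $P\Theta P$, and $z$ an eigenvector for it with $\operatorname{av}z_i^2=1$. Then $\theta\asymp n\Delta^2/d$, and $z$ is constant on clusters, with bounded entries. For two balanced clusters, $\theta\sim n\Delta^2/d$ and $z_i=\pm1+o(1)$ according to the cluster.

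Put $\omega=\sqrt{n\log n/d}$ for mixed batches. Put $\omega=0$ for streamed batches, where $K=I+\Theta$ exactly. The standing assumptions, as $n\to\infty$, are

$$\theta\to0,\qquad \omega=O(\theta),\qquad b\to\infty,\qquad \frac b{n\theta}\to\gamma\in[0,\infty).\tag{7}$$

They imply $b=o(n)$ and $1/n=o(\theta)$.

A single prototype at the mean has loss $V$. The landscape is studied on the sublevel set

$$\mathcal U=\{\Omega:\ \mathcal L(\Omega)\le V-1/(4b)\}.$$

A point of $\mathcal U$ is called *stable* if $|\nabla\mathcal L|\le n^{-10}$ and $\nabla^2\mathcal L\succeq-n^{-10}I$. Every local minimum in $\mathcal U$ is stable.

## 3 Theoretical analysis

Assumptions (7) hold throughout. The symbols $O(\cdot)$ and $o(\cdot)$ are uniform in $i$ and in the points $\Omega$ under consideration. For vectors and matrices they refer to the Euclidean and operator norms. "With high probability" means with probability tending to one.

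### 3.1 Geometry of the sublevel set

Let $\Xi=(\xi_1,\dots,\xi_n)$, $E=K-I-\Theta$ and $\Sigma=\sum_ic_ic_i^T$. From now on, $v$ is the unit vector along $\sum_iz_ic_i$.

**Lemma 3.1 (Gram matrix).** *With high probability, $\|E\|=o(\theta)$ and $\max_i|E_{ii}|=O(\theta/\sqrt n)$. For mixed batches, also $\max_k|\Xi^T\mu_k|=O(\sqrt{\theta d})$. On this event, $K=I+o(1)$ and*

$$|c_i|^2=1-\frac1n+O\Big(\frac\theta{\sqrt n}\Big),\qquad \|\Sigma\|\le1+\theta+o(\theta),$$
$$\Sigma v=(1+\theta)v+o(\theta),\qquad(\langle c_i,v\rangle)_i=z/\sqrt n+O(\theta).$$

*If $J=2$, every unit vector $u$ satisfies*

$$u^T\Sigma u\le1+\theta\langle u,v\rangle^2+o(\theta).\tag{8}$$

*Proof.* For streamed batches $E=0$. For mixed batches, the singular values of $\Xi$ lie within $\sqrt n+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ [16]. Thus $\Xi^T\Xi/d-I=O(\sqrt{n/d})=o(\theta)$. Each $\Xi^T\mu_k$ is $|\mu_k|$ times a standard Gaussian vector, so it has norm $O(\Delta\sqrt n)=O(\sqrt{\theta d})$. The cross terms of $E$ therefore have norm $O(\sqrt{\theta n/d})$. Gaussian and chi-squared tail bounds give $\max_i|E_{ii}|=O(\sqrt{\log n/d})$.

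The Gram matrix of the $c_i$ is $PKP=P+P\Theta P+PEP$, and it has the same spectrum as $\Sigma$. Its diagonal gives the formula for $|c_i|^2$. The relation $PKPz=(1+\theta)z+o(\theta\sqrt n)$ gives the assertions on $v$. If $J=2$, the second eigenvalue of $\Sigma$ is at most $1+o(\theta)$. Since $\Sigma$ is block diagonal on $\mathbb Rv\oplus v^\perp$ up to $o(\theta)$, (8) follows. ∎

The rest of the analysis takes place on this event.

**Lemma 3.2 (Localization).** *On $\mathcal U$, one has $|\delta|=O(b^{-1/2})$, $r\asymp b^{-1/2}$ and $\ell_i=1+o(1)$.*

*Proof.* Let $\tilde\Gamma=\Gamma/\sqrt b$ and $\varrho=|\tilde\Gamma\delta|$. Let $t_i$ and $t$ be the components of $\tilde\Gamma c_i$ and $\tilde\Gamma\delta$ in the direction of $\Gamma u$. Maximizing over $r$ gives

$$\operatorname{av}|\tilde\Gamma c_i|^2-\mathcal Q\le(\operatorname{av}|t_i-t|)^2-\varrho^2 .$$

Since $\operatorname{av}t_i=0$ and $|t|\le\varrho$, convexity in $t$ gives $\operatorname{av}|t_i-t|\le\varrho+2\operatorname{av}(|t_i|-\varrho)_+$. The right side above is therefore at most $5\operatorname{av}t_i^21\{|t_i|>\varrho\}$.

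Write $t_i=|\tilde\Gamma u|\langle c_i,u\rangle+t_i'$, where $t_i'$ is centred Gaussian with variance at most $2/b$. Then

$$t_i^21\{|t_i|>\varrho\}\le4|\tilde\Gamma u|^2\langle c_i,u\rangle^2+4t_i'^2\,1\{|t_i'|>\varrho/2\}.$$

Also $\varrho\ge|\delta|/2$ with probability $1-o(1)$. By Cauchy–Schwarz, with $Z$ standard normal,

$$V-\mathcal L\le O(1/n)+O(1/b)\big(\mathbb P(|Z|>\sqrt b\,|\delta|/6)+o(1)\big)^{1/2}.$$

Hence $\sqrt b\,|\delta|$ is bounded on $\mathcal U$. It follows that $\ell_i=1+o(1)$ and $R\le\operatorname{av}\ell_i(|\rho_i|+\mathbb E|T|)=O(b^{-1/2})$. Finally, $2rR-r^2\ge1/(4b)$ gives $1/(8bR)\le r\le2R$. ∎

In particular, $\mathcal U$ is compact and $\mathcal L$ is $C^2$ near it. Since $r\kappa\asymp1$ on $\mathcal U$, (5) shows that (4) and (6) hold at every stable point up to errors $O(n^{-9})$.

Write $\delta=\delta_uu+\delta^\perp$ with $\delta^\perp\perp u$. Put $D=\sqrt n\,|\delta|$ and $\bar\nu=\operatorname{av}\nu_i$, and let $\rho=(\rho_i)_i$.

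**Lemma 3.3 (Midpoint of the prototypes).** *Let $\Omega\in\mathcal U$, and suppose the derivatives of $\mathcal L$ in $r$ and $m$ are $O(n^{-10})$. Then*

$$r\kappa=\tfrac2\pi+o(1),\quad |\rho|=O(1),\quad\bar\nu=O(\theta),\quad \ell_i=1+o(\theta),\quad D=O(\sqrt{\theta B}+\theta)=O(\sqrt\theta).$$

*If moreover $B=O(\theta)$, then $\operatorname{av}\phi(\rho_i)=O(\theta/\sqrt n)$ and $\delta^\perp=O(1/n)$.*

*Proof.* Put $\beta_i=(1-\rho_i^2)^{b/2}/\ell_i$ and $w=(r\kappa/b)\operatorname{av}(\beta_i-1)c_i$. Differentiating (2) gives $r=R+O(n^{-10})$ and

$$\Big(1-\frac{r\kappa}b\operatorname{av}\beta_i\Big)\delta+r\kappa\,\big(\operatorname{av}\phi(\rho_i)\big)\,u+w=O(n^{-10}).\tag{9}$$

Let $\tau=\sqrt b\,\delta_u$, which is bounded. Then $\operatorname{av}(\sqrt b\,\rho_i+\tau)^2=o(1)$, and $\sqrt b\,T$ is asymptotically standard normal. With $f(\tau)=\mathbb E|Z+\tau|$, this gives

$$\sqrt b\,r=f(\tau)+o(1),\qquad \kappa\operatorname{av}\phi(\rho_i)=-f'(\tau)+o(1).$$

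Since $w=O(1/b)$, (9) yields $\tau=f(\tau)f'(\tau)+o(1)$. The equation $\tau=f(\tau)f'(\tau)$ is equivalent to

$$2\tau=\mathbb E[Z\mid Z>\tau]+\mathbb E[Z\mid Z<\tau].$$

The derivative of each conditional mean is one minus the corresponding conditional variance. Hence $\tau=0$ is the only solution; this is the classical uniqueness of the two-level Gaussian quantizer. Thus $\tau=o(1)$ and $r\kappa=2/\pi+o(1)$.

Next, $|\rho|^2=O(1+n\delta_u^2)$, $|\ell_i-1|\le\theta+|\delta|$ and $\operatorname{av}\ell_i\rho_i=-\delta_u$. Since $\phi(\rho_i)=\rho_i-\nu_i\rho_i$, Cauchy–Schwarz gives

$$\sqrt n\,\big|\operatorname{av}\phi(\rho_i)+\delta_u\big|=O(\sqrt{\bar\nu B}+\theta)+o(D).\tag{10}$$

For $b\ge4$ one has $(1-\rho_i^2)^{b/2}\ge\phi'(\rho_i)^2$. So (3) gives $|\beta_i-1|=O(\nu_i+|\ell_i-1|)$, and also $\sum_i\nu_i^2=O(bB)$. Therefore

$$|w|=O\Big(\frac{\sqrt{bB}+\sqrt n\max_i|\ell_i-1|}{nb}\Big),\tag{11}$$

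and in particular $\sqrt n\,|w|=O(\sqrt{\theta B}+\theta)+o(D)$. Because $2/\pi<1$, (9)–(11) imply

$$D=O\big(\sqrt{\bar\nu B}+\sqrt{\theta B}+\theta\big).$$

By (3), $\sqrt{\bar\nu B}=O(\sqrt{b/n}\,|\rho|^2)=O(\sqrt\theta+|\tau|D)$. Also $\sqrt{\theta B}=O(\sqrt\theta(1+D))$. Absorbing the terms $o(D)$ gives $D=O(\sqrt\theta)$. Hence $|\rho|=O(1)$, $\bar\nu=O(\theta)$ and $|\delta|=O(\sqrt{\theta/n})=o(\theta)$. The first assertions follow.

If $B=O(\theta)$, then $D=O(\theta)$, and (10) bounds $\operatorname{av}\phi(\rho_i)$. Moreover $\ell_i-1=O(1/n+\theta/\sqrt n)$, so (11) gives $w=O(1/n)$. The component of (9) orthogonal to $u$ then bounds $\delta^\perp$. ∎

### 3.2 The Voronoi sets below the critical batch size

Define the normalized scores $q_i=\sqrt n\,\rho_i$. Inequality (4) first controls them in mean square.

**Lemma 3.4 (Direction of the prototypes).** *Assume either (a) $\gamma=0$, or (b) there are two balanced clusters and $\gamma<3$. At every stable point,*

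$$B=O(\theta),\qquad D=O(\theta),\qquad\operatorname{av}q_i^2=1+o(1),\qquad 1+\big(1-\tfrac\gamma6-o(1)\big)\theta\le\lambda\le1+2\theta .$$

*In case (b), $q=z+o(\sqrt n)$, after exchanging the two units if necessary.*

*Proof.* By Lemma 3.3, $M=\Sigma+O(D^2)+o(\theta)$. By Lemma 3.1, $(\langle p_i,v\rangle)_i=z/\sqrt n+O(\theta+D)$, so

$$\sqrt A\le(1+o(1))(\operatorname{av}\nu_iz_i^2)^{1/2}+O(\theta+D).\tag{12}$$

Since $D^2=O(\theta)$, the right side of (4) is $O(\theta)$, while $\Lambda-S\ge-O(\theta)$. Thus $B=O(\theta)$ and $S=1+O(\theta)$. Lemma 3.3 now gives $D=O(\theta)$. Consequently,

$$M=\Sigma+o(\theta),\qquad\Lambda=1+\theta+o(\theta),\qquad Mv-\Lambda v=o(\theta),\qquad\Lambda-S\ge-o(\theta).$$

Also $|\rho|^2=1+o(1)$, so (3) gives $\bar\nu\le(\gamma/6+o(1))\theta$.

In case (a), (12) gives $A=o(\theta)$. By (4), both $B$ and $\Lambda-S$ are $o(\theta)$, and the claim follows.

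In case (b), (12) gives $A\le\bar\nu+o(\theta)$. Since $\nu_i$ is nondecreasing in $\rho_i^2$, Chebyshev's sum inequality gives $\sum_i\nu_i\rho_i^2\ge\bar\nu|\rho|^2$. Hence $B\ge\bar\nu-o(\theta)$. Inequality (4) becomes

$$(1+4\chi)(\Lambda-S)+(1+2\chi)(B-\bar\nu)\le2(1-\chi)\bar\nu+o(\theta).\tag{13}$$

By (8), $\Lambda-S\ge(1-\chi)\theta-o(\theta)$. Therefore

$$(1-\chi)(1-\gamma/3)\le o(1).$$

Thus $\chi=1-o(1)$, which means $u=\pm v+o(1)$ and $q=\pm z+o(\sqrt n)$. The right side of (13) is now $o(\theta)$. So $S=1+\theta+o(\theta)$ and $B=\bar\nu+o(\theta)$, which gives the bounds on $\lambda$. ∎

Exact recovery requires control of each score separately. Put $\Phi(x)=\sqrt n\,\phi(x/\sqrt n)$, applied to vectors entrywise. This function is odd, nondecreasing and 1-Lipschitz on $\mathbb R$. Uniformly on bounded intervals,

$$\Phi'(x)=1-\tfrac\gamma2\theta x^2+o(\theta),\qquad\Phi(x)=x-\tfrac\gamma6\theta x^3+o(\theta).\tag{14}$$

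Let $W$ be the off-diagonal part of $E$.

**Lemma 3.5 (Individual scores).** *In either case of Lemma 3.4, the following holds with high probability. First, $\max_i|(Wz)_i|\le(\sqrt2+o(1))\omega$. Second, for every stable point there are a number $\lambda'=\lambda+o(\theta)$ and a vector $\alpha$, constant on clusters, such that $G(x)=\lambda'x-\Phi(x)$ satisfies*

$$G(q_i)=\alpha_i+(Wz)_i+O\big(\omega|q-z|/\sqrt n\big)+o(\theta)(1+|q_i|)\quad\text{for all }i.\tag{15}$$

*Proof.* By (6) and Lemmas 3.3 and 3.4,

$$\lambda_0u=\sum_j\phi(\rho_j)c_j+O(\theta/\sqrt n),\qquad\lambda_0=\lambda+\delta_u\sum_j\phi(\rho_j)=\lambda+O(\theta^2).$$

Take inner products with the vectors $\sqrt n\,c_i$. Use $\sqrt n\langle c_i,u\rangle=\ell_iq_i+\sqrt n\,\delta_u$, the estimate $\ell_i=\sqrt{1-1/n}+O(\theta/\sqrt n)$, and the bound on $E_{ii}$. With $\lambda'=\lambda_0\sqrt{1-1/n}$ and $\beta=\operatorname{av}\Phi(q_i)=O(\theta)$, the result is

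$$G(q)=\alpha+W(\Phi(q)-\beta\mathbf 1)+e,\qquad|e|=O(\theta).\tag{16}$$

Here $\alpha$ collects $\Theta P\Phi(q)$ and the multiples of $\mathbf 1$, so it is constant on clusters. Since $G(q_i)=(\lambda'-1+\nu_i)q_i$ and $B=O(\theta)$, one has $G(q)=o(\sqrt n)$. Hence (16) gives $\alpha_i=o(1)$. Also $G'\ge\lambda'-1\ge\theta/4$. For streamed batches $W=0$, and the proof is complete.

For mixed batches, cover the parameter set $[1+\theta/4,2]\times[-1,1]^{J+1}$ of $(\lambda',\alpha,\beta)$ by a grid of mesh $n^{-3}$. Fix a grid point and an index $i$. Consider (16) with $e=0$ and with the $i$-th equation and unknown deleted. If the corresponding minor of $W$ has norm at most $\theta/8$, the contraction principle gives this system a unique solution $q^{(i)}$. Otherwise set $q^{(i)}=0$. Let $f^{(i)}$ equal $\Phi(q^{(i)})-\beta\mathbf 1-z$ outside coordinate $i$, and zero there. This vector is independent of $\xi_i$.

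For any vector $f$ independent of $\xi_i$ with $f_i=0$,

$$(Wf)_i=\langle\xi_i,Xf\rangle/d+\langle\Xi^T\mu_{k(i)},f\rangle/d .$$

Given the other samples, the first term is centred Gaussian with variance $f^TKf/d$. On the event of Lemma 3.1 this variance is $(1+o(1))|f|^2/d$, and the second term is $O(\sqrt{\theta/d}\,|f|)$. Apply this to $z$ with its $i$-th entry set to zero. A union bound over $i$ gives the assertion on $Wz$. A union bound over $i$ and the polynomially many grid points gives

$$(Wf^{(i)})_i=O\big(\omega|f^{(i)}|/\sqrt n\big).$$

Now take any stable point and the grid point nearest to its parameters. Let $q_{-i}$ be $q$ without its $i$-th entry. Subtracting the two systems gives

$$|q_{-i}-q^{(i)}|\le\frac8\theta\Big(|e|+\|W\|(1+|q_i|)+O(n^{-2})\Big)=O(1)+o(|q_i|).$$

Hence $|f^{(i)}|\le|q-z|+o(\sqrt n)$, and

$$\big(W(\Phi(q)-\beta\mathbf 1)\big)_i=(Wz)_i+(Wf^{(i)})_i+o(\theta)(1+|q_i|).$$

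Substitution in (16) proves (15). ∎

**Theorem 3.6 (Critical batch size, part I).** *Consider two balanced clusters and $\gamma<3$. For mixed batches, assume (1) for some fixed $\epsilon>0$. With high probability, the Voronoi sets of every stable point, and so of every local minimum in $\mathcal U$, are exactly the two clusters. At these points $\min_i|q_i|$ is bounded away from zero.*

*Proof.* By Lemma 3.4, $q=z+o(\sqrt n)$, so the third term on the right of (15) is $o(\theta)$. Also $Wz=o(\theta\sqrt n)$. Each cluster therefore contains an index $j$ with $q_j=\operatorname{sign}z_j+o(1)$ and $(Wz)_j=o(\theta)$. By (14), $G'=O(\theta)$ on $[-2,2]$. Evaluating (15) at these indices gives

$$\alpha_i=G(1)\operatorname{sign}z_i+o(\theta).$$

By (14) and the lower bound on $\lambda$, $G(1)\ge\theta-o(\theta)$. Consequently, for all $i$,

$$G(q_i\operatorname{sign}z_i)\ge\theta-\sqrt2\,\omega-o(\theta)(1+|q_i|).$$

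Condition (1), or $\omega=0$, gives $\theta-\sqrt2\,\omega\ge c\theta$ for a constant $c>0$. If $q_i\operatorname{sign}z_i\le0$, the left side is at most $-\theta|q_i|/4$, a contradiction. The bound $G'=O(\theta)$ on $[0,1]$ then keeps $q_i\operatorname{sign}z_i$ away from zero. ∎

With more clusters, the same estimate shows that one layer produces a correct split.

**Theorem 3.7 (Any number of clusters).** *Let $J\ge2$, $\gamma=0$ and $\omega=o(\theta)$. With high probability, the following holds at every stable point. If the scores are sorted and cut at their largest gap, both resulting sets are nonempty unions of clusters.*

*Proof.* In each cluster choose $j$ with $q_j=O(1)$. For $i$ in the same cluster, (15) gives

$$\tfrac\theta4|q_i-q_j|\le|G(q_i)-G(q_j)|=o(\theta)(1+|q_i|).$$

So $q_i=q_j+o(1)$. The numbers $\ell_iq_i$ are proportional to the scores. They vary by $o(1)$ within each cluster, have mean $o(1)$, and have mean square $1+o(1)$. Their largest gap is therefore at least $1/(2J)$, and it cannot separate two samples of the same cluster. ∎

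### 3.3 Spurious minima above the critical batch size

**Theorem 3.8 (Critical batch size, part II).** *Consider two balanced clusters and $\gamma>3$. With high probability, the local minima of $\mathcal L$ in $\mathcal U$ realize $2^{n-o(n)}$ distinct Voronoi partitions that misclassify a fraction $1/2+o(1)$ of the samples.*

*Proof.* Take any $\sigma\in\{\pm1\}^n$ whose sum over each cluster lies in $\{-1,0,1\}$. There are at least $2^n/n^2$ such patterns. It suffices to construct a local minimum whose partition differs from $\sigma$ in $o(n)$ samples, since one partition is that close to only $2^{o(n)}$ patterns. The construction penalizes sign changes, then shows that the penalty is locally constant at the optimum.

*Step 1: a penalized problem.* Put $s_i=\sqrt n\langle c_i,u\rangle$ and $\Psi(x)=\int_0^x\Phi$. Let $R_0(u)$ be the value of $R$ at $\delta=0$, and set

$$R_*=\psi(0)\operatorname{av}|c_i|+\frac\kappa n\Psi(1),\qquad Y(u)=\frac n\kappa\big(R_0(u)-R_*\big).$$

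Then $\kappa R_*\to2/\pi$. Since $|c_i|=1+o(\theta)$ and $|\Psi'(x)|\le|x|$,

$$Y=\operatorname{av}\Psi(s_i)-\Psi(1)+o(\theta),\qquad R_0^2=R_*^2+\frac{2\kappa R_*}n(1+O(\theta))Y.$$

Fix a smooth nonincreasing function $\Pi$ that is a positive constant on $(-\infty,-1/4]$, vanishes on $[1/4,\infty)$, and satisfies $|\Pi'|,|\Pi''|\le1/100$. For a small constant $\varrho>0$, minimize

$$\tilde{\mathcal L}=\mathcal L+\frac{2\kappa R_*}n\,\theta\operatorname{av}\Pi(\sigma_is_i)$$

over the compact set $\{\Omega\in\mathcal U:\operatorname{av}(s_i-\sigma_i)^2\le\varrho^2\}$.

One competitor has $u$ along $\sum_i\sigma_ic_i$, $\delta=0$ and $r=R_0$. Since $PKP\sigma=\sigma+o(\theta\sqrt n)$, it satisfies $s=\sigma+o(\theta\sqrt n)$ and $\tilde{\mathcal L}=V-R_*^2+o(\theta/n)$. As $bR_*^2\to2/\pi>1/4$, the competitor and the minimizer lie in the interior of $\mathcal U$. The minimizer is therefore stationary in $r$ and $m$, and Lemma 3.3 applies to it.

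*Step 2: the minimizer is close to $\sigma$.* Translate both prototypes by $-\delta$, keeping the winners of each batch fixed. By stationarity in $m$, this raises the expected loss by at most $|\delta|^2$. Hence $\mathcal L\ge V-R_0^2-|\delta|^2$ at the minimizer. Comparison with the competitor gives

$$(1+O(\theta))Y\ge\theta\operatorname{av}\Pi(\sigma_is_i)-O(D^2)-o(\theta).\tag{17}$$

By Lemma 3.3, $D^2=O(\theta)$ and $q=s+o(\sqrt n)$. So (17) gives $\operatorname{av}\Psi(q_i)\ge1/2-o(1)$, while $\operatorname{av}q_i^2\le1+o(1)$. Concavity of $\nu$ in $\rho^2$ gives $q_i^2/2-\Psi(q_i)\ge\nu_iq_i^2/4$. Thus $B=o(1)$, and Lemma 3.3 improves to $D^2=o(\theta)$.

Define $U(x)=\Psi(1)+\Phi(1)(x^2-1)/2-\Psi(x)$ and $w_i=\sigma_is_i-1$. One has $\operatorname{av}s_i^2=u^T\Sigma u$ and

$$|\langle u,v\rangle|=(1+o(1))|\operatorname{av}z_is_i|\le\operatorname{av}|w_i|+o(1).$$

Therefore (8) and (17) imply

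$$\operatorname{av}\big[U(1+w_i)/\theta+\Pi(1+w_i)\big]\le\tfrac12(\operatorname{av}|w_i|)^2+o(1).\tag{18}$$

By (14), $U/\theta\to\gamma(x^2-1)^2/24$ in $C^2$ on bounded intervals, and $U(1)=U'(1)=0$. Moreover $U'(x)/x=\nu(x/\sqrt n)-\nu(1/\sqrt n)\ge\theta$ for $|x|\ge2$. Fix $\gamma'\in(3,\gamma)$. Since $\Pi(-1)>0$, there are constants $w_0,c_0>0$ such that the bracket in (18) is at least $\gamma'w_i^2/6$ when $|w_i|\le w_0$, and at least $c_0w_i^2$ otherwise.

Let $E_1$ and $E_2$ be the contributions of these two sets of indices to $\operatorname{av}w_i^2$. Then $E_1+E_2\le\varrho^2$ and

$$(\operatorname{av}|w_i|)^2\le(\sqrt{E_1}+E_2/w_0)^2\le E_1+(2\varrho/w_0+\varrho^2/w_0^2)E_2 .$$

Choose $\varrho$ so that the last coefficient is at most $c_0$. As $\gamma'/6>1/2$, (18) forces $E_1+E_2=o(1)$. Thus $s=\sigma+o(\sqrt n)$, and the constraint involving $\varrho$ is inactive.

*Step 3: the penalty is locally constant.* By Step 2, (8) and (14), $S\le1+o(\theta)$ and $B\ge(\gamma/6-o(1))\theta$. Suppose $|s_i|\le1/3$ for some $i$. Let $h$ be the unit vector along $p_i-\langle p_i,u\rangle u$. The $i$-th term alone gives

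$$\sum_j\phi'(\rho_j)\frac{\langle p_j,h\rangle^2}{\ell_j}-\lambda\ \ge\ \Big(1-\frac{\gamma\theta}{18}\Big)-\Big(1-\frac{\gamma\theta}6\Big)-o(\theta)\ \ge\ \frac\theta3 .$$

When $u$ rotates towards $h$, the second derivative of $\operatorname{av}\Pi(\sigma_js_j)$ is at most $(2+o(1))/100$. By (5) and $r\sim R_*$, the second derivative of $\tilde{\mathcal L}$ is negative, which contradicts minimality.

Hence all $|s_i|>1/3$, and the penalty is constant near the minimizer. This point is a local minimum of $\mathcal L$. Since $q=\sigma+o(\sqrt n)$, its partition differs from $\sigma$ in $o(n)$ samples. ∎

### 3.4 Stochastic approximation from random weights

Initialize the weights independently with law $\mathcal N(0,1/(4nb))$, and iterate

$$\Omega^{t+1}=\Omega^t-\eta\big(\nabla\mathcal Q(\Omega^t;F_t)+n^{-10}\zeta_t\big).\tag{19}$$

The $F_t$ are fresh batches. The $\zeta_t$ are independent standard Gaussian vectors, a small perturbation of the kind used in [15]. Let $\eta=n^{-C}$ and $t_*=\lceil\eta^{-7/4}\rceil$. Training stops at an independent uniform time $\hat t\in\{0,\dots,t_*-1\}$.

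**Lemma 3.9 (Reaching a stable point).** *For a sufficiently large absolute constant $C$, with high probability the trajectory stays in $\mathcal U$ and $\Omega^{\hat t}$ is stable.*

The proof is in the Appendix.

**Theorem 3.10 (Exact recovery by the dual layer).** *Assume (7) and train the DCL by (19). For streamed batches, assume that the stream is long enough, $d\ge bt_*$. Each of the following holds with high probability.*

1. *Consider two balanced clusters and $\gamma<3$, and assume (1) for mixed batches. Assigning each $x_i$ to the nearer of $X\Omega_1^{\hat t}$ and $X\Omega_2^{\hat t}$ recovers the clusters exactly.*
2. *Consider $J$ clusters and $\gamma=0$, and assume $\Delta^4\gg d\log n/n$ for mixed batches. Cut the numbers $|x_i-X\Omega_2^{\hat t}|^2-|x_i-X\Omega_1^{\hat t}|^2$ at their largest gap. Train a new layer on each part, and continue to depth $J-1$. Every cluster is a node of the resulting tree.*

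*Proof.* For mixed batches, the differences of squared distances are $d$ times the scores. For streamed batches, $\|X^TX/d-K\|=O(\sqrt{n/d})$ with high probability, by [16]. Since $d\ge n^4$ for large $C$, replacing $K$ by $X^TX/d$ changes each score by $o((nb)^{-1/2})$. This is $o(1)$ on the scale of $q$.

The first assertion now follows from Lemma 3.9 and Theorem 3.6. For the second, every union of at least two clusters satisfies the hypotheses of Theorem 3.7, with $n$ and $\theta$ changed by bounded factors. Apply that theorem and Lemma 3.9 to each of these fewer than $2^J$ deterministic sets. Each of them is split into two smaller unions of clusters, so every cluster is isolated within $J-1$ splits. ∎

By the lower bound of [5] recalled in Section 1, the constant $2$ in (1) cannot be lowered.

## 4 Conclusion

Treating features as training examples gives the dual layer a way to smooth the quantization error while keeping hard assignments. The batch size controls the smoothing. In high dimension, exponentially many spurious minima of low loss disappear when it falls below $3n^2\Delta^2/d$. With mixed batches, gradient training then reaches the information-theoretic threshold. With streamed batches, a layer with $2n$ weights succeeds in one training pass, in the regime where [4] shows that Lloyd's algorithm does not move.

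The results have limits. The landscape theorems concern the sublevel set $\mathcal U$ and the regime (7). The number of steps is polynomial with a large exponent, and the one-pass guarantee needs correspondingly many features. For more than two clusters, the separation exceeds the optimal order by an arbitrarily slowly growing factor. Repeated epochs over the raw features, and a single layer with three or more competing units, remain open.

## A Appendix

### A.1 Proof of Lemma 3.9

Condition on $K$, and continue (19) with independent batches up to time $2t_*$. Here $\lesssim$ hides a factor $n^{O(1)}$ whose exponent does not depend on $C$.

*Regularity.* By (2) and Lemma 3.2, on the $1/n$-neighbourhood of $\mathcal U$ the gradient, the Hessian and the local Lipschitz constant of the Hessian are all $\lesssim1$. Hence, for $\Omega,\Omega'\in\mathcal U$,

$$|\nabla\mathcal L(\Omega')-\nabla\mathcal L(\Omega)-\nabla^2\mathcal L(\Omega)(\Omega'-\Omega)|\lesssim|\Omega'-\Omega|^2.\tag{20}$$

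For points more than $1/n$ apart, this follows from boundedness. On $\mathcal U$, ties have probability zero, and $\nabla\mathcal Q$ is unbiased with fourth moment $\lesssim1$. Keeping the winners fixed shows that, for $\Omega\in\mathcal U$ and any $\Omega'$,

$$\mathcal L(\Omega')\le\mathcal L(\Omega)+\langle\nabla\mathcal L(\Omega),\Omega'-\Omega\rangle+2|\Omega'-\Omega|^2.\tag{21}$$

*Initialization.* With high probability, $r^2$ and $|\delta|^2$ both equal $(1+o(1))/(8b)$, and $R\ge\psi(0)\operatorname{av}\ell_i=(1+o(1))\sqrt{2/(\pi b)}$. By (2),

$$b\,(V-\mathcal L(\Omega^0))\ge1/\sqrt\pi-1/4-o(1)>0.3 .$$

Condition on such an initial point.

*Confinement and gradient bound.* Let $t_e$ be the exit time from $\mathcal U$. For $t<t_e$, write the step in (19) as $-\eta(g_t+\varepsilon_t)$, where $g_t=\nabla\mathcal L(\Omega^t)$. For $t\ge t_e$, set $g_t=0$ and $\varepsilon_t=n^{-10}\zeta_t$. The $\varepsilon_t$ are martingale differences, with conditional covariance at least $n^{-20}I$ and conditional fourth moment $\lesssim1$.

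Summing (21) gives, for $t\le t_e$,

$$\mathcal L(\Omega^t)\le\mathcal L(\Omega^0)-\eta\sum_{j<t}|g_j|^2-\eta\sum_{j<t}\langle g_j,\varepsilon_j\rangle+2\eta^2\sum_{j<t}|g_j+\varepsilon_j|^2 .$$

Up to time $2t_*$, the variance of the martingale term and the mean of the last term are $\lesssim\eta^2t_*\lesssim\eta^{1/4}$. An exit requires one of these terms to exceed $1/(40b)$. The inequalities of Doob and Markov therefore give $\mathbb P(t_e\le2t_*)\lesssim\eta^{1/4}$.

Taking expectations at time $\min(t_e,2t_*)$, and using $\mathcal L\ge0$, gives $\sum_{t<2t_*}\mathbb E|g_t|^2\lesssim1/\eta$. Hence

$$\mathbb E|g_{\hat t+j}|^2\lesssim\eta^{3/4}\qquad(0\le j\le t_*).\tag{22}$$

For large $C$, the case $j=0$ proves the gradient condition.

*Curvature bound.* Let $\mathcal E=\{t_e>2t_*\}$ and $j_0=\lceil n^{11}/\eta\rceil$, so that $j_0\le t_*$ for large $C$. By (22), for $j\le j_0$,

$$\mathbb E\big[|\Omega^{\hat t+j}-\Omega^{\hat t}|^21_{\mathcal E}\big]\lesssim(\eta j_0)^2\eta^{3/4}+\eta^2j_0\lesssim\eta^{3/4}.\tag{23}$$

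Let $\mathcal B$ be the event that $\hat t<t_e$ and $\mathcal H=\nabla^2\mathcal L(\Omega^{\hat t})$ has least eigenvalue $-\vartheta<-n^{-10}$. On $\mathcal B$, let $h$ be a corresponding unit eigenvector, and define

$$a=1+\eta\vartheta,\qquad Y_j=\langle h,\,g_{\hat t}+\mathcal H(\Omega^{\hat t+j}-\Omega^{\hat t})\rangle,\qquad e_j=\langle h,g_{\hat t+j}\rangle-Y_j .$$

On $\mathcal B\cap\mathcal E$ one has $Y_{j+1}=aY_j+\eta\vartheta(e_j+\langle h,\varepsilon_{\hat t+j}\rangle)$. Consequently,

$$Y_0+\mathcal M=a^{-j_0}Y_{j_0}-\eta\vartheta\sum_{j<j_0}a^{-j-1}e_j,\qquad\mathcal M=\eta\vartheta\sum_{j<j_0}a^{-j-1}\langle h,\varepsilon_{\hat t+j}\rangle .$$

Since $\eta\vartheta\le1$, one has $a^{-j_0}\le e^{-n/2}$. So (20) and (23) give

$$\mathbb E\big[|Y_0+\mathcal M|\,1_{\mathcal B\cap\mathcal E}\big]\lesssim\eta^{3/4}.\tag{24}$$

Now condition on $\hat t$ and on the past at that time, within $\mathcal B$. Then $\mathcal M$ is centred, and

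$$\mathbb E\mathcal M^2\ge n^{-20}\eta^2\vartheta^2\sum_{j<j_0}a^{-2j-2}\gtrsim\eta .$$

Burkholder's inequality gives $\mathbb E\mathcal M^4\lesssim(\eta^2j_0)^2\lesssim\eta^2$. Therefore $\mathbb E(Y_0+\mathcal M)^4\lesssim\big(\mathbb E(Y_0+\mathcal M)^2\big)^2$. By the Paley–Zygmund inequality, $|Y_0+\mathcal M|\gtrsim\eta^{1/2}$ with conditional probability $\gtrsim1$. Together with (24), this gives

$$\mathbb P(\mathcal B)\lesssim\mathbb P(\mathcal E^c)+\eta^{3/4-1/2}\lesssim\eta^{1/4}.$$

For large $C$ this tends to zero, which proves the Hessian condition. ∎
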